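# An Arrow-type dichotomy for a defeasible extension of $\mathcal{ALCH}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defeasible description logic $\mathcal{ALCH}^\bullet$ interprets its typicality operators by two unrelated well-founded orderings, one on objects and one on pairs. This paper asks what happens when the typicality of a pair is determined by that of its two members. Exactly eight rules for doing so satisfy unanimity and independence in the style of Arrow. We show that, over ranked well-founded models, entailment is decidable if and only if the rule is dictatorial, in which case it is ExpTime-complete. For the other four rules, the Pareto rule among them, the logic has the finite model property, yet entailment is $\Pi^0_1$-complete. Hence no effective calculus for it is sound and complete. Over arbitrary well-founded preorders, entailment is ExpTime-complete for all eight rules.

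## 1 Introduction

Preferential description logics (DLs) accommodate exceptions by ordering the objects of the domain and regarding the minimal members of a concept as its typical ones. The ordering may be partial, or it may arrange the objects in ranks. Ranked models underlie rational closure, and in the standard setting of defeasible $\mathcal{ALC}$ they keep reasoning within exponential time [4, 11].

Typicality has also been extended to roles by ordering pairs of objects [5]. Varzinczak's logic [17] has a typicality operator of each kind, and Fernandes, Freitas, Varzinczak and Farias [9] propose a first-order translation and a connection method for it. They regard this as a step towards stronger forms of entailment, such as rational closure. Their semantics imposes no relation between the two orderings: a marriage of two typical people may be less typical than a marriage of two exceptional ones. It is natural to ask whether the ordering on pairs can instead be *derived* from the ordering on objects without losing the ability to reason.

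We know of no earlier treatment of this question. Britz and Varzinczak [6] go in the opposite direction, inducing orderings on objects from orderings on roles. Giordano and Theseider Dupré [12] merge several orderings on objects by a Pareto condition, but do not order pairs. Pareto and lexicographic orderings on tuples are familiar from database queries [7], and the classification of aggregation rules is a classical subject [1, 2, 8]. Our list of eight rules is an elementary variant of those classifications. What is new is their effect on entailment:

| Rule for ordering pairs | Ranked well-founded models | All well-founded preorders |
|---|---|---|
| The four dictatorial rules | ExpTime-complete (Theorem 1) | ExpTime-complete (Theorem 3) |
| The four other rules | $\Pi^0_1$-complete (Theorem 2) | ExpTime-complete (Theorem 3) |

Two interacting orderings are known to cause undecidability in products of transitive modal logics [10], and in two-variable logic with two total preorders over finite structures [15]. In our setting there is only one primitive ordering, and the language has no inverse roles, nominals or counting. The reason for undecidability is that the typical pairs of a role can be made to *reverse* the ranks. Well-foundedness forces such a reversal to be the reflection of a finite line, and three reflections generate a grid. The same idea gives undecidability when the rank of a pair is the sum of the natural-number ranks of its members.

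## 2 The defeasible DL $\mathcal{ALCH}^\bullet$

We follow [9, 17]. With $A$ a concept name and $r$ a role name, roles and concepts are given by
$$R ::= r \mid \bullet r, \qquad D ::= A \mid \top \mid \neg D \mid D\sqcap D \mid \exists R.D \mid \bullet D .$$
We use $\bot$, $\sqcup$ and $\forall$ as abbreviations. Since $\bullet$ is idempotent, there is no need to iterate it on roles.

A *knowledge base* (KB) $\mathcal K$ is a finite set of concept inclusions $D\sqsubseteq E$ (the TBox), role inclusions $R\sqsubseteq S$ (the RBox), and assertions $D(a)$, $R(a,b)$ and $\neg R(a,b)$ (the ABox). Its set of subconcepts is $\mathsf{sub}(\mathcal K)$. We make no unique name assumption.

**Definition 1 (Bi-ordered interpretation).** A *bi-ordered interpretation* $\mathcal O=\langle\Delta,\cdot^{\mathcal O},<,\ll\rangle$ consists of a classical interpretation and well-founded strict partial orders $<$ on $\Delta$ and $\ll$ on $\Delta\times\Delta$. Typicality is interpreted by
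$$(\bullet D)^{\mathcal O}=\min\nolimits_<D^{\mathcal O},\qquad (\bullet r)^{\mathcal O}=\min\nolimits_\ll r^{\mathcal O}.$$

We omit the superscript $\mathcal O$ when the interpretation is clear.

In order to speak of equally typical objects, we present $<$ as the strict part of a preorder $\preceq$. This loses nothing, as one may take the reflexive closure of $<$. Objects $x,y$ are *tied* if $x\preceq y\preceq x$. The preorder is *well-founded* if $<$ is, and *ranked* if it is well-founded and total. The strict parts of total preorders are exactly the *modular* strict partial orders, those in which $x<y$ implies $x<z$ or $z<y$ for every $z$. On pairs, $\preceq$ is read componentwise.

Over each class of interpretations considered below, entailment and unsatisfiability reduce to one another in polynomial time. Indeed, $\mathcal K$ is unsatisfiable iff it entails $\top\sqsubseteq\bot$, and the failure of any statement can be expressed by assertions, using fresh individual names in the case of an inclusion.

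**Example 1.** Let $\mathcal K$ consist of
$$\exists\mathsf{marriedTo}.\top\sqsubseteq\mathsf{Wizard},\qquad \top\sqsubseteq\forall\mathsf{marriedTo}.\mathsf{Wizard},$$
$$\bullet\mathsf{Wizard}(\mathsf{arthur}),\quad \bullet\mathsf{Wizard}(\mathsf{molly}),\quad \mathsf{marriedTo}(\mathsf{arthur},\mathsf{molly}).$$
No married person is more typical than Arthur or Molly. Still, $\bullet\mathsf{marriedTo}(\mathsf{arthur},\mathsf{molly})$ is not entailed, because $\ll$ is free to prefer another couple.

## 3 From objects to pairs

The two positions of a pair can be seen as two voters whose preferences are to be aggregated.

**Definition 2 (Lifting).** A *lifting* assigns to every ranked set $(\Delta,\preceq)$ a well-founded strict partial order $\ll$ on $\Delta\times\Delta$, subject to two conditions.

- *Unanimity:* if $x'<x$ and $y'<y$, then $(x',y')\ll(x,y)$.
- *Independence:* whether $(x',y')\ll(x,y)$ depends only on how $x'$ compares with $x$ and how $y'$ compares with $y$ (lower, tied or higher), in the same way for all ranked sets.

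A lifting is *dictatorial* if $x'<x$ always implies $(x',y')\ll(x,y)$, or if $y'<y$ always does.

Let $*$ denote the universal relation. For $\theta,\eta\in\{\preceq,<,*\}$, we write $[\theta,\eta]$ for the relation that holds from $(x',y')$ to $(x,y)$ when $x'\,\theta\,x$ and $y'\,\eta\,y$.

**Lemma 1 (The eight liftings).** *The non-dictatorial liftings are*
$$[<,<],\qquad [<,\preceq],\qquad [\preceq,<],\qquad [<,\preceq]\cup[\preceq,<],$$
*the last being the Pareto lifting. The dictatorial ones are*
$$[<,*],\qquad [*,<],\qquad [<,*]\cup[\preceq,<],\qquad [*,<]\cup[<,\preceq],$$
*the last two being lexicographic. Over any well-founded preorder, each expression defines a well-founded strict partial order that is* monotone*: $p'\preceq p\ll q\preceq q'$ implies $p'\ll q'$. Over a ranked set, the dictatorial ones are modular.*

*Proof.* Apply a lifting to $\mathbb N$. Let $V$ be the set of $v\in\mathbb Z^2$ such that $p+v\ll p$ whenever $p,p+v\in\mathbb N^2$. By independence, membership in $V$ depends only on the signs of $v$, and $V$ determines the lifting. The set $V$ contains the sign pattern $(-,-)$ by unanimity, and is closed under addition by transitivity. By well-foundedness, it contains no vector with both entries non-negative. In particular, it cannot contain both $(-,+)$ and $(+,-)$.

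If it contains neither, only $(-,0)$ and $(0,-)$ remain to be decided, which gives the first list. If it contains $(-,+)$, then it contains $(-,0)$, since $(-1,1)+(-1,-1)=(-2,0)$, and only $(0,-)$ remains to be decided. This and the symmetric case give the second list.

Conversely, every $[\theta,\eta]$ is monotone, and hence so are all eight relations. The first four are contained in $\preceq$, so monotonicity makes them transitive. The others are projections and lexicographic products, which are transitive, and modular over ranked sets. Finally, each of the eight is contained in a lexicographic product. Along an infinite descending chain of such a product, the leading entries would eventually be tied and the other entries would then descend forever. ∎

A *model under a lifting* is a bi-ordered model in which $\ll$ is obtained from a well-founded preorder $\preceq$ by the corresponding expression of Lemma 1. It is a *ranked model* if $\preceq$ is total. Under every lifting, the conclusion missing in Example 1 follows, since a $\ll$-lower pair is strictly lower in some position.

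## 4 From ranked models to classical knowledge bases

We use two standard facts about classical $\mathcal{ALCH}$. KB satisfiability is ExpTime-complete [3, 16], and every satisfiable KB has a finite model, by filtration. Fix a lifting. By a *rank* we mean a class of tied objects.

**Lemma 2 (Collapsing ranks).** *If $\mathcal K$ has a ranked model, then it has one with finitely many ranks. If the lifting is dictatorial, $O(|\mathcal K|)$ ranks suffice.*

*Proof.* For pairs $b$ and $q$, let $b\trianglelefteq q$ mean "not $q\ll b$" if the lifting is dictatorial, and $b\preceq q$ otherwise. By modularity in the first case and monotonicity in the second, $b\trianglelefteq q\ll p$ implies $b\ll p$.

Call $B\subseteq r$ a *basis* of $r$ if for each $q\in r$ there is $b\in B$ with $b\trianglelefteq q$. Then
$$\bullet r=\{p\in r\mid b\ll p\text{ for no }b\in B\}.\tag{1}$$
In the dictatorial case, any one typical pair is a basis of a non-empty role. Otherwise, consider the pairs of ranks realised in $r$, and choose a representative of each componentwise minimal one. This basis is finite: when its members are listed by increasing first entry, their second entries strictly decrease.

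Let $C$ consist of the entries of such a basis for each role name of $\mathcal K$, together with a minimal element of each non-empty $D\in\mathsf{sub}(\mathcal K)$. Rank the domain anew by
$$\kappa(x)=|\{c\in C\mid c<x\}|+|\{c\in C\mid c\preceq x\}|.$$
There are at most $2|C|+1$ new ranks, and every comparison between an object and a member of $C$ is unchanged. Hence the chosen minimal elements remain minimal and are tied with the same objects as before. The bases remain bases, and the right-hand side of (1) is unchanged. By induction, all roles and concepts of $\mathcal K$ keep their extensions. ∎

**Lemma 3 (Translation).** *Given $\mathcal K$ and $k$, one can compute, in time exponential in a polynomial of $|\mathcal K|+k$, a family of classical $\mathcal{ALCH}$ KBs, each of size polynomial in $|\mathcal K|+k$, with the following properties. If $\mathcal K$ has a ranked model with at most $k$ ranks, then some member is satisfiable. If some member is satisfiable, then $\mathcal K$ has a finite ranked model.*

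*Proof.* Let $I=\{1,\dots,k\}$. A member of the family is determined by a choice of

- a number $\rho(a)\in I$ for each individual name $a$;
- a set $Q_D\subseteq I$ for each $\bullet D\in\mathsf{sub}(\mathcal K)$; and
- a set $Q_r\subseteq I^2$ for each role name $r$.

Put $Q_{\bullet r}=\min_\ll Q_r$, applying the lifting to $I$. Take fresh concept names $K_i$ for $i\in I$, and fresh role names $r_{ij}$ for $(i,j)\in Q_r$. Below, $r$ and $s$ are the role names in $R$ and $S$. The translation $\cdot^\dagger$ fixes concept names, commutes with the Boolean constructors, and satisfies
$$(\exists R.D)^\dagger=\bigsqcup_{(i,j)\in Q_R}\exists r_{ij}.D^\dagger,\qquad (\bullet D)^\dagger=D^\dagger\sqcap K_{\min Q_D},$$
the latter being $\bot$ if $Q_D=\emptyset$. The classical KB states the following, using fresh individual names to express non-emptiness.

1. The $K_i$ are pairwise disjoint and cover the domain, and $K_{\rho(a)}(a)$ holds for each $a$.
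2. Each $r_{ij}$ is non-empty, with domain within $K_i$ and range within $K_j$.
3. For $\bullet D\in\mathsf{sub}(\mathcal K)$, the concept $D^\dagger\sqcap K_i$ is non-empty exactly for $i\in Q_D$.
4. The translations of the concept inclusions and concept assertions of $\mathcal K$ hold.
5. For $R\sqsubseteq S$ in $\mathcal K$, we have $r_{ij}\sqsubseteq s_{ij}$ for all $(i,j)\in Q_R$. The choice is discarded unless $Q_R\subseteq Q_S$.
6. For $R(a,b)$ in $\mathcal K$, we have $r_{\rho(a)\rho(b)}(a,b)$. The choice is discarded unless $(\rho(a),\rho(b))\in Q_R$.
7. For $\neg R(a,b)$ in $\mathcal K$ with $(\rho(a),\rho(b))\in Q_R$, we have $Z(b)$ and $(\forall r_{\rho(a)\rho(b)}.\neg Z)(a)$, with $Z$ fresh.

From a ranked model of $\mathcal K$ we read off the choice. We interpret $K_i$ as the $i$-th rank, $r_{ij}$ as $r\cap(K_i\times K_j)$, and each $Z$ as the singleton of its $b$. Conversely, from a finite classical model we obtain a ranked interpretation by giving $K_i$ rank $i$ and putting $r=\bigcup r_{ij}$.

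In both directions, $Q_r$ is exactly the set of pairs of ranks realised in $r$. Hence $R=\bigcup_{(i,j)\in Q_R}r_{ij}$, and by induction $D$ and $D^\dagger$ have the same extension. Items 4–7 then express precisely the statements of $\mathcal K$. ∎

**Theorem 1 (Finite models and dictatorial liftings).** *Under every lifting, a KB with a ranked model has a finite ranked model. Under a dictatorial lifting, entailment over ranked models is ExpTime-complete.*

*Proof.* Both the finite model property and the upper bound follow from Lemmas 2 and 3. In the dictatorial case, we make exponentially many classical tests, each of polynomial size. Hardness is inherited from $\mathcal{ALCH}$. ∎

## 5 From Turing machines to ranked models

In this section the lifting is non-dictatorial. Under $[<,<]$, typical pairs reverse the ranks only weakly, and many ranks may be sent to a single one. We therefore colour the objects with two parities and work with maximal intervals of one parity. Cutting an ordering into such intervals is a device borrowed from products of modal logics [10].

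### 5.1 Mirrors

Take concept names $G$, $\mathit{Ev}$ and $Y$. Put $G_0=G\sqcap \mathit{Ev}$ and $G_1=G\sqcap\neg \mathit{Ev}$. Members of $G_e$ have *parity* $e$, and parities are added modulo 2. There are three *mirrors* $m\in\{\alpha,\beta,\gamma\}$, each with a domain $X_m$ and a shift $c_m$:
$$X_\alpha=G,\quad X_\beta=G\sqcap\neg{\bullet G},\quad X_\gamma=Y,\qquad c_\alpha=c_\gamma=0,\quad c_\beta=1.$$
Each mirror has four role names $m_0,m_1,\hat m_0,\hat m_1$. We abbreviate
$$\langle m\rangle D=\bigsqcup_{e\in\{0,1\}}\Big(X_m\sqcap G_e\sqcap\exists m_e.(X_m\sqcap G_{e+c_m}\sqcap D)\Big).$$
An *$m$-step* is a pair $(x,y)\in m_e$ with $x\in X_m\sqcap G_e$ and $y\in X_m\sqcap G_{e+c_m}$, for some $e$. Thus $\langle m\rangle D$ consists of the objects with an $m$-step into $D$. For every $m$ and $e$, we take the axioms
$$m_e\sqsubseteq\bullet\hat m_e,\qquad m_e\sqsubseteq\hat m_{1-e},\qquad G_e\sqsubseteq\forall{\bullet\hat m_{1-e}}.\bot,\tag{2}$$
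$$X_m\sqsubseteq\langle m\rangle\top.\tag{3}$$

**Lemma 4 (Reversal).** *In a ranked model of (2), let $(x,y)$ and $(x',y')$ be $m$-steps such that $x$ and $x'$ have different parities. If $x'\preceq x$, then $y<y'$.*

*Proof.* Let $x$ have parity $e$. By (2), $(x,y)$ is a typical pair of $\hat m_e$, whereas $(x',y')$ belongs to $\hat m_e$ and is not typical. So $q\ll(x',y')$ for some $q\in\hat m_e$. If $y<y'$ fails, then $y'\preceq y$ by totality. Monotonicity now gives $q\ll(x,y)$, a contradiction. ∎

**Lemma 5 (Reflection).** *In a ranked model of (2) and (3) with $X_m\neq\emptyset$, the set $X_m$ splits into finitely many non-empty* blocks *$B_0<\dots<B_k$, each of a single parity, with consecutive blocks of opposite parities. Every $m$-step from $B_i$ ends in $B_{k-i}$, and $k\equiv c_m\pmod 2$.*

*Proof.* By (3), every member of $X_m$ has a parity and an $m$-step. Tied members have the same parity, for otherwise Lemma 4 would give both $y<y'$ and $y'<y$ for the endpoints of their steps. Let the blocks be the maximal convex subsets of $X_m$ of a single parity. They partition $X_m$ and are well-ordered by $<$, and consecutive ones have opposite parities.

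Enumerate the blocks as $B_0<B_1<\cdots$, keeping only the first $\omega$ if there are infinitely many. For each $i$, choose any $m$-step $(x_i,y_i)$ with $x_i\in B_i$. By Lemma 4, $y_0>y_1>\cdots$. Hence there are finitely many blocks, say $k+1$.

The parities of the $y_i$ alternate, so the indices of their blocks strictly decrease. This forces $y_i\in B_{k-i}$, and the steps were arbitrary. Finally, a step from $B_0$ to $B_k$ changes parity by $c_m$, so $k\equiv c_m$. ∎

Two reflections compose to a translation. Accordingly, we put
$$\langle+\rangle=\langle\alpha\rangle\langle\beta\rangle,\qquad \langle-\rangle=\langle\beta\rangle\langle\alpha\rangle,\qquad \langle\downarrow\rangle=\langle\gamma\rangle\langle\alpha\rangle.$$

### 5.2 Computations

Let $M$ be a deterministic Turing machine with a one-way infinite tape, which never moves off the left end. It starts on the first cell of a blank tape in a non-halting state $q_0$. Whether such a machine halts is $\Sigma^0_1$-complete.

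Let $\Gamma$ consist of the tape symbols (including the blank $\square$), the pairs of a state and a tape symbol, and a separator $\#$. Let $H\subseteq\Gamma$ be the set of pairs with a halting state. Let $f:\Gamma^3\to\Gamma$ be the usual local rule, giving the next content of the middle one of three cells. The separator never changes, and a head that moves onto it disappears.

For $n\geq4$, define an infinite word $w$, depending on $n$, by
$$w_0\cdots w_{n-1}=\#\,(q_0,\square)\,\square\cdots\square\,\#,\qquad w_i=f(w_{i-n},w_{i-n+1},w_{i-n+2})\quad(i\geq n).$$
This word lists the successive configurations of $M$ on $n-2$ cells, for as long as the head stays within them. If a symbol of $H$ occurs in $w$ for some $n$, then $M$ halts. If $M$ halts, then for all large $n$ such a symbol occurs at a position $i\geq n$.

Take further concept names $L$ and $A_\sigma$ for $\sigma\in\Gamma$. Define
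$$I_\#=\bullet G\sqcup L,\qquad I_{(q_0,\square)}=\langle-\rangle{\bullet G},\qquad I_\square=G\sqcap\neg Y\sqcap\neg I_\#\sqcap\neg I_{(q_0,\square)},$$
and $I_\sigma=\bot$ for all other $\sigma$.

**Definition 3 (The KB of a machine).** The KB $\mathcal K_M$ consists of (2), (3) and the following, with (7) taken for each $\sigma\in\Gamma$:
$$Y\sqsubseteq X_\beta,\qquad \bullet G\sqcup\bullet Y\sqsubseteq \mathit{Ev},\tag{4}$$
$$G\sqcap\neg Y\sqsubseteq L\sqcup\langle+\rangle\neg Y,\tag{5}$$
$$L\sqsubseteq G_1\sqcap\bullet(L\sqcup Y)\sqcap\neg\langle-\rangle{\bullet G},\tag{6}$$
$$A_\sigma\sqsubseteq I_\sigma\sqcup\bigsqcup_{f(\sigma_1,\sigma_2,\sigma_3)=\sigma}\langle\downarrow\rangle\big(A_{\sigma_1}\sqcap\langle+\rangle(A_{\sigma_2}\sqcap\langle+\rangle A_{\sigma_3})\big),\tag{7}$$
$$\Big(Y\sqcap\bigsqcup_{\sigma\in H}A_\sigma\Big)(a).\tag{8}$$

**Lemma 6 (Correctness of the reduction).** *Under a non-dictatorial lifting, $\mathcal K_M$ has a ranked model iff $M$ halts.*

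*Proof. Only-if part.* By (8) and (4), all three sets $X_m$ are non-empty. We proceed in three stages.

*The line.* By Lemma 5, $G$ has blocks $B_0<\dots<B_N$ with $N$ even, and $\alpha$-steps lead from $B_i$ to $B_{N-i}$. Since $\bullet G\subseteq B_0$, axiom (4) shows that $B_i$ has the parity of $i$.

The blocks of $X_\beta$ are $B_1,\dots,B_N$, together with $B_0\setminus\bullet G$ if that set is non-empty. By Lemma 5 their number is even. Hence $B_0=\bullet G$, and $\beta$-steps lead from $B_i$ to $B_{N+1-i}$ for $i\geq1$.

It follows that, if $\langle+\rangle D$ meets $B_i$, then $i<N$ and $D$ meets $B_{i+1}$. Also, from every member of $B_i$ with $i\geq1$ one can take a $\beta$-step and then an $\alpha$-step, and this always leads to $B_{i-1}$. In particular, $\langle-\rangle{\bullet G}=B_1$.

*The first row.* By (5), if $B_i\not\subseteq Y$, then either $L$ meets $B_i$, or $i<N$ and $B_{i+1}\not\subseteq Y$. Iterating, we obtain:
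$$\text{if }B_i\not\subseteq Y\text{, then }L\text{ meets }B_j\text{ for some }j\geq i.\tag{9}$$
As $B_0\cap Y=\emptyset$, the set $L$ is non-empty. By (6), its members are all tied, so they lie in one block, whose index is odd and different from 1. Call this index $n-1$. Then $n$ is even and $4\leq n\leq N$.

By (9), $B_n\cup\dots\cup B_N\subseteq Y$. By (6), no member of $Y$ is below the members of $L$, so $Y$ avoids $B_0,\dots,B_{n-2}$. It also avoids $B_{n-1}$, because its minimal members have parity 0. Therefore $Y=B_n\cup\dots\cup B_N$, and (5) gives $L=B_{n-1}$.

By Lemma 5, $\gamma$-steps lead from $B_i$ to $B_{N+n-i}$ for $i\geq n$. Consequently, if $\langle\downarrow\rangle D$ meets $B_i$, then $i\geq n$ and $D$ meets $B_{i-n}$.

*The computation.* Take the word $w$ for this $n$. We have shown that $I_\sigma$ is the union of the blocks $B_i$ with $i<n$ and $w_i=\sigma$. We prove by induction on $i$ that, if $A_\sigma$ meets $B_i$, then $w_i=\sigma$.

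For $i<n$, only the first disjunct of (7) can hold, and we are done. For $i\geq n$, only the others can. So $A_{\sigma_1},A_{\sigma_2},A_{\sigma_3}$ meet $B_{i-n},B_{i-n+1},B_{i-n+2}$, respectively, for some triple with $f(\sigma_1,\sigma_2,\sigma_3)=\sigma$. These indices are below $i$, and the induction hypothesis gives $w_i=\sigma$. By (8), a symbol of $H$ occurs in $w$, so $M$ halts.

*If part.* Choose even numbers $4\leq n\leq N$ such that $w_h\in H$ for some $h$ with $n\leq h\leq N$. The domain consists of the numbers $i$ and $i-\frac12$ for $0\leq i\leq N$, in their natural order. Put
$$G=\{0,\dots,N\},\quad Y=\{n,\dots,N\},\quad L=\{n-1\},\quad A_\sigma=\{i\in G\mid w_i=\sigma\}.$$
Let $\mathit{Ev}$ be the set of even members of $G$, and let $a$ denote $h$. With
$$\alpha(i)=N-i,\qquad\beta(i)=N+1-i,\qquad\gamma(i)=N+n-i,$$
define
$$m_e=\{(i,m(i))\mid i\in X_m\cap G_e\},\qquad \hat m_e=m_0\cup m_1\cup\{(i-\tfrac12,j-\tfrac12)\mid(i,j)\in m_{1-e}\}.$$

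We check (2). Its second axiom is immediate. The pairs of $\hat m_{1-e}$ that start in $G_e$ are those of $m_e$. By unanimity, each lies above its shifted copy, so the third axiom holds.

For the first axiom, let $(i,j)\in m_e$. A non-dictatorial lifting is contained in $\preceq$, so it suffices to show that no other pair of $\hat m_e$ is $\preceq(i,j)$. Such a pair would be some $(i',j')\in m_0\cup m_1$ different from $(i,j)$, or the shifted copy of one. Since $i,j,i',j'$ are integers, in either case $i'\leq i$ and $j'\leq j$. This is impossible, because $i'+j'=i+j$.

Each function $m$ maps $X_m$ to itself and changes parity by $c_m$, so (3) holds. The operators $\langle+\rangle$, $\langle-\rangle$ and $\langle\downarrow\rangle$ now refer to $i+1$, $i-1$ and $i-n$, whenever these lie in $G$. Statements (4)–(8) follow directly. ∎

**Theorem 2 (Non-dictatorial liftings).** *Under each non-dictatorial lifting, satisfiability over ranked models is $\Sigma^0_1$-complete and entailment is $\Pi^0_1$-complete. Hence this entailment relation has no sound and complete calculus with finite, effectively checkable proofs, and no computable translation into first-order validity.*

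*Proof.* By Theorem 1, satisfiability is semi-decided by searching through finite models. Lemma 6 gives hardness. A calculus or translation of the stated kind would make a $\Pi^0_1$-complete set recursively enumerable. ∎

The reduction also applies beyond liftings. In the *additive* semantics, objects are ordered by natural-number ranks, and pairs by the sum of the ranks of their entries.

**Corollary 1.** *Satisfiability is $\Sigma^0_1$-hard in each of the following cases:*

1. *over all bi-ordered interpretations in which $\preceq$ is ranked and $\ll$ is monotone;*
2. *for KBs with three role names and an empty RBox, over ranked models under the Pareto lifting, under $[<,\preceq]$, or under the additive semantics.*

*Proof.* For item 1, the only-if part of Lemma 6 uses the lifting only through monotonicity, and the model built in the if part is monotone.

For item 2, delete (2), and replace both $m_0$ and $m_1$ by $\bullet m$ for a single role name $m$. In all three semantics, $\ll$ contains $[<,\preceq]$. So any two $m$-steps $(x,y)$ and $(x',y')$ with $x'<x$ satisfy $y<y'$.

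The counting argument of Lemma 5 therefore applies to the classes of tied members of $X_m$ in place of blocks. It shows that $G$ has finitely many such classes $T_0<\dots<T_N$, that $\alpha$-steps lead from $T_i$ to $T_{N-i}$, and that $\beta$-steps lead from $T_i$ to $T_{N+1-i}$. From any member of $T_i$ with $i\geq1$, a $\beta$-step followed by an $\alpha$-step reaches a member of $T_{i-1}$ of the opposite parity. Since $T_0\subseteq\mathit{Ev}$, all members of $T_i$ have the parity of $i$.

Objects of different parities are thus never tied, and the conclusion of Lemma 4 holds. That was the only use of (2) in the only-if part.

For the if part, restrict the model above to $\{0,\dots,N\}$, give $i$ rank $i$, and interpret the role $m$ as the graph of the function $m$ on $X_m$. Its pairs all have the same sum, so they are all typical in each of the three semantics. ∎

## 6 A game for arbitrary preorders

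We now drop totality and fix any of the eight liftings. We build tree-like models from small pieces and enforce well-foundedness with an automaton, as is done for guarded fixed point logic [13]. The additional difficulty is that typicality compares pairs lying far apart in the tree. We handle this with auxiliary predicates that are passed from piece to piece.

A *head* of $\mathcal K$ is a concept $X$ with $\bullet X\in\mathsf{sub}(\mathcal K)$, which has arity 1, or a role name $X$ of $\mathcal K$, which has arity 2. For tuples $\mathbf u,\mathbf v$ of length $k$ and $\theta\in\{\preceq,<,*\}^k$, we read $\mathbf u\,\theta\,\mathbf v$ componentwise. For a concept, let $\Theta_X=\{<\}$. For a role name, let $\Theta_X$ consist of the one or two pairs of symbols in the expression for the lifting. Thus $\mathbf u\in X$ is non-typical iff $\mathbf v\,\theta\,\mathbf u$ for some $\mathbf v\in X$ and $\theta\in\Theta_X$.

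The *product* $\theta\eta$ of two symbols is whichever comes later in the list $\preceq,<,*$. Products of tuples are taken componentwise. Note that $\mathbf u\,\theta\,\mathbf v$ and $\mathbf v\,\eta\,\mathbf w$ imply $\mathbf u\,(\theta\eta)\,\mathbf w$.

**Definition 4 (Patch).** A *patch* is a finite non-empty preordered set with a unary predicate for each $D\in\mathsf{sub}(\mathcal K)$, binary predicates $r$ and $\bullet r$ for each role name of $\mathcal K$, and a $k$-ary predicate $X^\theta$ for each head $X$ of arity $k$ and each $\theta\in\{\preceq,<,*\}^k$, such that:

- (P1) $\top$, $\neg$ and $\sqcap$ have their Boolean meaning, and the inclusions of $\mathcal K$ hold between the predicates;
- (P2) $R(u,v)$ and $D(v)$ imply $(\exists R.D)(u)$, for $\exists R.D\in\mathsf{sub}(\mathcal K)$;
- (P3) $\bullet X\subseteq X\subseteq X^{(\preceq,\dots,\preceq)}$;
- (P4) $X^\theta(\mathbf u)$ and $\mathbf u\,\eta\,\mathbf v$ imply $X^{\theta\eta}(\mathbf v)$;
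- (P5) $\bullet X\cap X^\theta=\emptyset$ for $\theta\in\Theta_X$.

**Definition 5 (Demand and answer).** A *demand* in a patch $P$ is one of the following:

- an element $u$ together with a predicate $\exists R.D$ that holds of it; a *witness* is an element $v$ with $R(u,v)$ and $D(v)$;
- a tuple $\mathbf u$ together with a head $X$ such that $\mathbf u\in X\setminus\bullet X$; a *witness* is a tuple $\mathbf v\in X$ with $\mathbf v\,\theta\,\mathbf u$ for some $\theta\in\Theta_X$.

An *answer* is a patch with at most four elements that shares with $P$ exactly the elements of the demand, agrees with $P$ on them in its preorder and predicates, and contains a witness.

**Definition 6 (The game).** Let $\ell$ be the number of individual names in $\mathcal K$ plus four. Elements are drawn from a fixed pool of size $2\ell$. *Builder* opens with a patch $P_0$ of at most $\ell$ elements and an interpretation of the individual names in it that satisfies the ABox. Then, repeatedly, *Challenger* picks a demand in $P_i$ and Builder gives an answer $P_{i+1}$. A player who cannot move loses.

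A *descent* in an infinite play is a sequence of elements $u_i\in P_i\cap P_{i+1}$, defined for all large $i$, such that $u_{i+1}\preceq u_i$ in $P_{i+1}$, strictly for infinitely many $i$. Builder wins an infinite play iff it has no descent.

**Lemma 7 (Game characterisation).** *$\mathcal K$ has a model under the lifting iff Builder has a winning strategy.*

*Proof. Only-if part.* Expand a model by letting $X^\theta$ be the set of all $\mathbf u$ such that $\mathbf v\,\theta\,\mathbf u$ for some $\mathbf v\in X$. Every finite non-empty induced substructure is then a patch. Builder opens with a copy of one that contains the named objects. She answers each demand with a copy of the substructure induced by the demand and a witness in the model. A descent would give an infinite descending chain in the model, so she wins.

*If part.* Unfold a winning strategy into a tree, with a patch $P_t$ at each node $t$ and a child for each demand. Rename the new elements of every answer apart, and let $\Delta$ be the union of all patches. The nodes containing a given element form a connected subtree, so any two patches agree on their common elements. Interpret each predicate as the union of its interpretations in the patches, and the individual names as in the root. Let $\preceq$ be the transitive closure of the union of the preorders.

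*Claim.* Let $t_0,\dots,t_d$ be a simple path in the tree, let $u\in P_{t_0}$ and $v\in P_{t_d}$, and suppose $u\,\theta\,v$ in $\Delta$, where $\theta\in\{\preceq,<,*\}$. Then there are elements $u=z_0,\dots,z_{d+1}=v$ and symbols $\theta_0,\dots,\theta_d$ with product $\theta$ such that $z_i\,\theta_i\,z_{i+1}$ holds in $P_{t_i}$ for every $i$.

For $\theta=*$, this holds because adjacent patches intersect. For $\theta={\preceq}$, take a chain from $u$ to $v$ whose links lie in patches. Adding trivial links turns it into a walk from $t_0$ to $t_d$, with consecutive nodes equal or adjacent and one link at each node visited. Take a shortest such walk. It has no segment $t,t$, by transitivity in $P_t$. It has no segment $t,t',t$ either: both ends of the middle link would lie in $P_t\cap P_{t'}$, so all three links would hold in $P_t$ and could be merged. The walk is therefore the simple path. For $\theta={<}$, some link of this chain is strict in its patch, since otherwise $v\preceq u$. This proves the claim.

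The case $d=0$ shows that $\preceq$ induces on each patch its original preorder.

*Well-foundedness.* Suppose there is an infinite strictly descending chain. Refine it to a sequence $z_0\succeq z_1\succeq\cdots$ and an infinite walk $t_0,t_1,\dots$ with $z_j,z_{j+1}\in P_{t_j}$. Infinitely many links are strict, so each element occurs only finitely often. Patches are finite, so each node is visited only finitely often.

Put $s_0=t_0$. Given $s_i$, let $j_i$ be the time of the last visit to it, and put $s_{i+1}=t_{j_i+1}$ and $u_i=z_{j_i+1}$. The times $j_i$ increase and the $s_i$ form an infinite simple path. Such a path eventually only moves away from the root, and so eventually follows a play of the strategy. We have $u_i\in P_{s_i}\cap P_{s_{i+1}}$ and $u_{i+1}\preceq u_i$, strictly infinitely often. These comparisons hold in $P_{s_{i+1}}$, so the play has a descent, a contradiction.

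*Typicality.* We show that the predicate $\bullet X$ is the set of minimal tuples of the predicate $X$. A tuple of $X\setminus\bullet X$ is not minimal, because its demand is answered.

Conversely, suppose that $\bullet X(\mathbf u)$ holds in $P_t$, that $X(\mathbf v)$ holds in $P_s$, and that $\mathbf v\,\theta\,\mathbf u$ with $\theta\in\Theta_X$. Apply the claim to each coordinate, along the path $s=t_0,\dots,t_d=t$. We obtain tuples $\mathbf v=\mathbf z_0,\dots,\mathbf z_{d+1}=\mathbf u$ with $\mathbf z_i\,\theta_i\,\mathbf z_{i+1}$ in $P_{t_i}$ and $\theta_0\cdots\theta_d=\theta$. By (P3), (P4) and the agreement of adjacent patches, $X^{\theta_0\cdots\theta_i}(\mathbf z_{i+1})$ holds in $P_{t_i}$ for each $i$. For $i=d$, this contradicts (P5).

*Satisfaction.* By induction, each $D\in\mathsf{sub}(\mathcal K)$ has its predicate as its extension. The Boolean cases follow from (P1), the case $\exists R.D$ from (P2) and the answers to demands, and the case $\bullet D$ from the previous step. The inclusions hold by (P1). The assertions, including the negative ones, hold because every patch agrees with the root on their common elements. ∎

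**Theorem 3 (Arbitrary preorders).** *Under each of the eight liftings, entailment over all well-founded preorders is ExpTime-complete. The same holds over all well-founded partial orders.*

*Proof.* Hardness is inherited from $\mathcal{ALCH}$. Patches have $O(|\mathcal K|)$ predicates of arity at most two, so the game has exponentially many positions and can be constructed in exponential time. A nondeterministic Büchi automaton with $O(\ell)$ states recognises the plays with a descent. It waits, then guesses the elements $u_i$ one at a time, and visits an accepting state at each strict link.

A Büchi automaton with $n$ states can be converted into a deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities, in time polynomial in this bound and the size of the alphabet [14]. Taking the product with our game gives a parity game with exponentially many positions and $O(\ell)$ priorities. Parity games with $v$ positions and $d$ priorities are solvable in time $v^{O(d)}$ [18]. By Lemma 7, satisfiability is in ExpTime.

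For partial orders, require the patches to be antisymmetric. If $u\preceq v\preceq u$ in the constructed model, then every link given by the claim is a tie within a patch, and hence $u=v$. ∎

## 7 An example

A small KB shows the separate effects of totality and well-foundedness. Use the Pareto lifting, with $G_0$ and $G_1$ as in Section 5, and let $\mathcal K$ consist of
$$G(a),\qquad \bullet G\sqsubseteq\mathit{Ev},\qquad G_e\sqsubseteq\exists{\bullet r}.G_e\sqcap\exists{\bullet s}.G_{1-e}\quad(e=0,1).$$

This KB has no ranked model. As in Corollary 1, both $\bullet r$ and $\bullet s$ would reflect the finitely many ranks of $G$. Starting in $\bullet G$ and following first $r$ and then $s$, we would return to $\bullet G$ with parity 1.

It does have a partially ordered model. Take $G_0=\{x,x'\}$ and $G_1=\{y\}$, with $x<y$ as the only strict comparison, and put
$$r=\{(x,x'),(x',x'),(y,y)\},\qquad s=\{(x,y),(x',y),(y,x)\}.$$
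All six pairs are typical.

It is also satisfied over a total preorder that is not well-founded. Take an object of parity 0 at each real rank $t\in[0,1]$, and an object of parity 1 at each rank $t\in(0,1]$. Give every object of rank $t$ its two required successors at rank $1-t/2$. Again all pairs are typical, and every non-typical member of $G$ lies above a typical one. Hence the first-order translation of [9], extended with axioms for totality and the Pareto rule, would miss the inconsistency. Theorem 2 shows that no computable translation can repair this for all KBs.

## 8 Concluding remarks

We have determined the complexity of $\mathcal{ALCH}^\bullet$ under every unanimous and independent way of deriving role typicality from object typicality. Over arbitrary well-founded preorders, the derivation costs nothing beyond classical $\mathcal{ALCH}$. Over ranked models, decidability holds exactly when one position of the pair is a dictator.

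This limits the extensions to rational closure envisaged in [9]. Consider any notion of entailment that selects some ranked models under a non-dictatorial lifting, and selects at least one whenever one exists. It derives $\top\sqsubseteq\bot$ exactly from the KBs with no ranked model, and so it is not recursively enumerable either.

Independence is needed for the dichotomy. Comparing pairs by their less typical entry is unanimous and non-dictatorial. This ordering is modular, and it is determined by the comparisons between the entries of one pair and those of the other. The dictatorial case of Lemma 2 and the proof of Lemma 3 therefore apply unchanged, and entailment over ranked models is ExpTime-complete. Giving up independence is not sufficient for decidability, however, as the additive semantics shows.

Two questions remain open here. One is whether the RBox is needed for undecidability under $[<,<]$ and $[\preceq,<]$. The other is whether the non-dictatorial liftings have the finite model property over arbitrary well-founded preorders.
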